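\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\indc}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title{A Computational Barrier for Cluster Recovery\\ in Graphs of Bounded Average Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sparse planted dense subgraph model hides a cluster of size $\rho n$ among $n$ vertices. Edges appear with probability $a/n$ inside the cluster and $b/n$ elsewhere. Let $\lambda=\rho^2(a-b)^2/b$, with $\rho$ small and $a/b$ close to one. Exhaustive search finds most of the cluster once $\lambda\gg\rho\log(1/\rho)$, whereas the known efficient methods need $\lambda$ of order one. We show that nearly all of this gap is inherent, assuming that random planted constraint satisfaction problems are hard below their conjectured threshold. If $b\ge1/\rho$ and $\lambda\le c/\log^2(1/\rho)$, then no polynomial-time algorithm finds ten times as many cluster vertices as a random guess. To our knowledge, this is the first reduction from a standard average-case problem that gives an information--computation gap in a block model of bounded average degree.
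\end{abstract}

\section{Introduction}
In community detection one observes the edges of a network and looks for the groups that produced them. The basic model with a single group is the \emph{planted dense subgraph model}. A cluster $C^*$ is drawn uniformly from the $K$-subsets of $n$ vertices. Two vertices are then joined with probability $p$ if both lie in $C^*$ and with probability $q$ otherwise, independently over pairs. We study the regime
\begin{equation}\label{eq:regime}
K=\lfloor\rho n\rfloor,\quad p=\frac an,\quad q=\frac bn,\quad n\to\infty,
\end{equation}
where $\rho\in(0,1)$ and $a\ne b$ are positive constants. An estimator returns a $K$-set $\widehat C$, whose \emph{overlap} is $|\widehat C\cap C^*|/K$. A random guess has overlap about $\rho$. The signal-to-noise ratio is
\[
\lambda=\frac{\rho^2(a-b)^2}{b}=\lim_{n\to\infty}\frac{K^2(p-q)^2}{nq}.
\]

Hajek, Wu and Xu \cite{HWX} proved that at logarithmic degree a semidefinite program (SDP) recovers a linear-size cluster exactly, down to the information limit. They contrasted this with the conjecture \cite{ChenXu} that for small clusters efficient recovery requires $K^2(p-q)^2\gtrsim nq$, although far less suffices statistically. In regime \eqref{eq:regime} with $\rho$ small, Montanari \cite{Mon} located the threshold of local algorithms at $\lambda\approx1/e$. A similar gap was predicted for block models with many communities \cite{DKMZ}. The following two guarantees are standard in substance.

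\begin{theorem}\label{thm:upper}
For every $\delta>0$ there is $C_\delta$ such that, if $\rho\le1/2$, $b\ge1$ and $a\le2b$, overlap at least $1-\delta$ is attained with probability tending to one
\begin{itemize}
\item by maximum likelihood when $\lambda\ge C_\delta\,\rho\log(1/\rho)$;
\item by the SDP of \cite{HWX}, after trimming vertices of high degree, when $\lambda\ge C_\delta$.
\end{itemize}
\end{theorem}

The question is whether any efficient algorithm works between these thresholds. We show that none does, up to a factor $\log^2(1/\rho)$, unless it also solves planted constraint satisfaction problems (CSPs) with polynomially fewer clauses than any known algorithm needs.

Earlier reductions start from planted clique and its variants. Those of \cite{HWXlower,BBH} cover polynomially small edge densities but stop at the detection boundary $K^4(p-q)^2\approx n^2q$. Those of \cite{BB,BJ} pass this boundary for dense graphs, with \cite{BB} treating a semirandom model. None gives a gap at bounded degree. Feige \cite{Feige} used random CSPs to prove hardness of approximating densest subgraph, but his graphs do not follow a block model. Low-degree polynomials are known to fail below the conjectured threshold \cite{SchW,SohnW}. Recent work \cite{DHSS,Li} deduces hardness of recovery from the low-degree conjecture, applied to tests in the models under study. Our assumption concerns a different problem and involves no Kesten--Stigum threshold.

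\paragraph{Notation}
Write $[n]=\{1,\dots,n\}$ and $\Z_M=\Z/M\Z$, and let $\xi\in\{0,1\}^n$ be the indicator of $C^*$. Densities on $\Z_M^\ell$ are relative to the uniform distribution. Logarithms are natural. Unless called absolute, constants $C$ and those implicit in $O(\cdot)$ may depend on $\rho,a,b$ and may change between occurrences. A probability is \emph{non-negligible} if, for some $C$, it is at least $n^{-C}$ for infinitely many input sizes $n$.

\section{Planted constraint satisfaction model}
Let $x$ be uniform on $\Z_M^N$. A \emph{literal} is a pair $(u,s)\in[N]\times\Z_M$, and its value is $x_u+s$. Fix a strictly positive density $Q$ on $\Z_M^\ell$. A \emph{clause} is an $\ell$-tuple of literals, repetitions allowed, drawn with probability proportional to $Q$ evaluated at their values. Call $Q$ \emph{$(r-1)$-wise uniform} if all its marginals on $r-1$ coordinates are uniform.

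\begin{hypothesis}\label{hyp}
For all fixed $M,\ell$, even $r\ge4$, and strictly positive $(r-1)$-wise uniform $Q$, no randomized polynomial-time algorithm recovers $x$ from $N^{r/2-1}$ independent clauses with non-negligible probability.
\end{hypothesis}

\begin{remark}
This is the planted CSP conjecture of Feldman, Perkins and Vempala \cite{FPV}, stated over a general finite alphabet and with the cryptographic convention for success. The conjectured threshold is $N^{r/2}$ clauses, so we assume hardness only a factor $N$ below it. The evidence includes statistical query lower bounds for the Boolean alphabet \cite{FPV} and sum-of-squares lower bounds for refutation over all alphabets \cite{KMOW}. Positivity of $Q$ means that a constant fraction of the clauses are pure noise, which defeats Gaussian elimination.
\end{remark}

\section{Planted dense subgraph model}
For $a>b$ and adjacency matrix $A$, the relaxation in Theorem~\ref{thm:upper} is
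\begin{equation}\label{eq:sdp}
\max\Big\{\langle A,Z\rangle:\ Z\succeq0,\ Z_{ij}\ge0,\ Z_{ii}\le1,\ \operatorname{Tr}Z=K,\ \textstyle\sum_{i,j}Z_{ij}=K^2\Big\}.
\end{equation}
For $a<b$ one minimizes. Our main result is a converse for all efficient algorithms.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that the following holds. Suppose that
\begin{equation}\label{eq:cond}
\frac1b\le\rho\le c_0,\qquad |a-b|\le c_0b,\qquad \lambda\le\frac{c_0}{\log^2(1/\rho)}.
\end{equation}
Under Hypothesis~\ref{hyp}, no randomized polynomial-time algorithm attains overlap at least $10\rho$ in model \eqref{eq:regime} with non-negligible probability.
\end{theorem}

For example, let $a=(1+c_0)b$ and let $\rho$ be small. Up to absolute constants, the two theorems give the following picture.
\begin{itemize}
\item $b\gtrsim\rho^{-2}$: the SDP finds $99\%$ of the cluster.
\item $\rho^{-1}\log(1/\rho)\lesssim b\lesssim\rho^{-2}/\log^2(1/\rho)$: exhaustive search finds $99\%$ of the cluster, but no efficient algorithm finds a fraction $10\rho$.
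\end{itemize}

\begin{remark}
The theorem does not identify the constant $1/e$, and it requires $a/b$ to be close to one. It does not cover growing degrees, and so does not settle the exact recovery conjecture recorded in \cite{HWX}. The arity of the CSP and the exponent of the reduction's running time are very large constants depending on $\rho,a,b$.
\end{remark}

The main obstacle is that two neighbors of a vertex have correlated labels, whereas the variables in a hard CSP are pairwise independent. To overcome it, we give each vertex a sequence of hidden values ending with its label, and create the values in sweeps. When a vertex receives a new value, it adds a star of edges. The star is biased by the new value and also cancels the bias left by the old one. The two effects are balanced so that the leaves are pairwise independent, which lets us draw the star from the CSP. Summed over the sweeps, the biases telescope to the planted edge probabilities. The initial values are known to the reduction, but their influence decays geometrically.

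Pairwise independence as a source of hardness goes back to \cite{AM}, and quiet planting to \cite{KZ}. Searching many clauses for a desired pattern is used in \cite{DS}, and cancelling repeated variables is used in \cite{BH}.

\section{Proofs}
We first develop two ingredients: a way to sample according to hidden values, and a star with pairwise independent leaves. We then decompose the random graph into such stars.

Assume \eqref{eq:cond} throughout, and set
\begin{gather*}
\epsilon=\frac1{\lfloor1/(4\rho)\rfloor}\in[4\rho,5\rho],\qquad L=\lceil3\log(1/\rho)\rceil,\qquad R=\lceil\sqrt b\rceil,\qquad D=\lceil b\rceil,\qquad S=RL,\\
\Delta=\frac{2(a-b)R}{R-1},\qquad \beta_L=\frac b{200},\qquad \beta_k=\frac b{200L}\ \ (1\le k<L),\qquad \gamma_k=\frac\Delta{\beta_k}.
\end{gather*}
By decreasing $c_0$ we can make each of
\begin{equation}\label{eq:small}
|\gamma_L|,\qquad \epsilon|\gamma_k|\sqrt D,\qquad \epsilon^2\beta_L\gamma_L^2L^2,\qquad L\sqrt\epsilon,\qquad (S\log D)/b
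\end{equation}
smaller than any given absolute constant.

\subsection{Sampling with hidden values}
A \emph{handle} of length $t$ is a $t$-tuple of literals, and its value is the sum of their values. A uniformly random handle has a uniform value, whatever $x$ is. The reduction keeps $O(n)$ \emph{nodes}, each carrying a handle. A \emph{rule} is a strictly positive density of $(X_0,X_1,\dots,X_d)\in\Z_M^{d+1}$ under which the output $X_0$ is uniform and the inputs $X_1,\dots,X_d$ are uniform and pairwise independent.

\begin{lemma}\label{lem:csp}
Fix $M$, a finite set of rules with at most $D+1$ inputs, and a finite set $\Psi$ of mean-zero functions $\Z_M\to[-1,1]$. There are integers $t_0<\dots<t_S$, an even $r$, and a positive $(r-1)$-wise uniform $Q$ with the following property. Let $N=\lceil n^{1/t_0}\rceil$, let the initial nodes carry handles of length $t_0$, and suppose no handle is ever carried by more than $N$ nodes. Given $N^{r/2-1}$ clauses, one can do the following in polynomial time, with total variation error $n^{-\omega(1)}$.
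\begin{enumerate}
\item[(i)] At each stage $s=1,\dots,S$, answer a family of requests. A request names a parent node (distinct for distinct requests), a number $d\le D$, a set $J$ of at least $n/2$ existing nodes, and a rule $F_{\mathbf j}$ for each $\mathbf j\in J^d$. The answer is a tuple $\mathbf j$ and a handle of length $t_s$ for a new node. Its probability is proportional to $F_{\mathbf j}$ at the values of this handle, of the parent, and of $\mathbf j$. The answers are independent given $x$ and the past.
\item[(ii)] Afterwards, recover $x$, given $\Omega(n)$ nodes and a function in $\Psi$ for each, provided that these functions, evaluated at the values of the nodes, have average at least $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $e_0=0$ and $e_s=2(D+1)(e_{s-1}+1)+4$. Let
\[
t_0=3e_S+6,\qquad t_s=t_0+e_s,\qquad r=t_0+t_S\le3t_0.
\]
For each stage $s$, each rule, and each choice of input lengths in $\{t_0,\dots,t_{s-1}\}$, define a clause format. It has a block of literals of the given length for each input, and an output block of $t_S$ literals. The output value is the sum of the first $t_s$ values plus the alternating sum of the others. The density is the rule evaluated at the block values.

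A set of fewer than $r$ coordinates cannot contain three whole input blocks, nor the whole output block and a whole input block. Integrating out one coordinate of a block integrates out its value. Hence the format is $(r-1)$-wise uniform.

We also use decoding formats, made of three handles and one literal, with density
\[
1+\tfrac12\big(\indc{X_0=0}-\tfrac1M\big)\psi_1(X_1)\psi_2(X_2)\psi_3(X_3),\qquad\psi_1,\psi_2,\psi_3\in\Psi,
\]
where $X_0$ is the value of the literal. These are $3t_0$-wise uniform. Let $Q$ be the product of all formats. A clause then supplies an independent clause of each format. Use $\Poi(N^{r/2-1}/2)$ clauses of each format, so that the counts of the individual tuples of literals are independent Poisson variables.

At stage $s$, retain the clauses whose last $t_S-t_s$ output literals form identical consecutive pairs. Their output value is that of a handle of length $t_s$. The format and input handles of a retained clause match at most $N^{D+1}$ pairs (request, $\mathbf j$). Assign the clause to at most one such pair, choosing each with probability $N^{-D-1}\prod(NM)^{t-t_{s-1}}$, where the product is over the input lengths $t$.

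For each request, the counts of the possible answers are now independent Poisson variables, with means proportional to the required weights. Their total mean is $\Omega(N^\theta)$, where
\[
\theta=\Big(\frac r2-1\Big)-\frac{t_S-t_s}2-(d+1)t_{s-1}+dt_0-(D+1)=\frac{e_s}2-(d+1)e_{s-1}-D-2\ge1.
\]
So with probability $1-e^{-\Omega(N)}$ every request receives a clause. Choosing one uniformly proves (i).

For (ii), thin the decoding clauses in the same way over ordered triples of the given nodes. If $\bar\psi\ge\rho$ is the average in question, a literal of value $X_0$ occurs a Poisson number of times with mean $\mu\big(1+\frac12(\indc{X_0=0}-\frac1M)\bar\psi^3\big)$. Here $\mu=\Omega(N^{r/2-3e_S-5})=\Omega(N)$. With probability $1-e^{-\Omega(N)}$, the most frequent literal of each variable has value zero, and this determines $x$.
\end{proof}

The next lemma will handle the rare stars that are too large for Lemma~\ref{lem:csp}. Consider variables with prescribed marginals on finite sets, all probabilities being rational. A \emph{factor} is a joint density for some of them, relative to the product of their marginals, which preserves each marginal.

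\begin{lemma}\label{lem:forest}
For any finite family of marginals and factors there is $M$ with the following property. Let a factor graph built from this family be a forest. One can efficiently sample maps $f_i$ on $\Z_M$, one per variable, such that:
\begin{enumerate}
\item[(i)] every realization of $f_i$ sends the uniform distribution to the marginal of variable $i$;
\item[(ii)] evaluating the maps at one independent uniform point per tree gives variables whose joint density is the product of the factors.
\end{enumerate}
\end{lemma}

\begin{proof}
Joint laws with given rational marginals form a polytope with rational vertices. Let $M$ be a common denominator of all the marginals and vertices involved, and write each factor as a mixture of vertices.

Root each tree and choose any map satisfying (i) at the root. On reaching a factor from a variable $i$, draw a vertex $\nu$ from its mixture. Choose maps for its other variables uniformly among those which, jointly with $f_i$, send the uniform distribution to $\nu$. Such maps exist by the choice of $M$, and they satisfy (i). At any fixed $X\in\Z_M$, the new values have the conditional law under $\nu$ given that variable $i$ equals $f_i(X)$. All vertices have the same marginal at $i$, so averaging over $\nu$ gives the conditional law under the factor. This proves (ii).
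\end{proof}

\subsection{Stars with pairwise independent leaves}
Consider at most $D$ variables $w_e$. Each is tagged either \emph{sparse}, with values in $\{0,-\epsilon,1-\epsilon\}$, or \emph{dense}, with $|w_e|\le2\sqrt\epsilon$.

\begin{lemma}\label{lem:phi}
There is a multilinear polynomial $\Phi$, symmetric within each tag, such that
\[
\Phi(w)=\sum_ew_e+(\text{terms of degree at least }3),\qquad|\Phi|\le15\sqrt{\epsilon D}.
\]
\end{lemma}

\begin{proof}
For nonreal $z$ let $A_z=\mathrm i\bar z/(z\operatorname{Im}z)$. Then $\operatorname{Re}(A_zz)=1$, $\operatorname{Re}(A_zz^2)=0$ and $|A_z|=1/|\operatorname{Im}z|$. Let $\Phi$ be the sum over the two tags of $\operatorname{Re}[A_z(\prod_e(1+zw_e)-1)]$, where the product is over the variables with that tag. This has the required expansion.

Put $\kappa=(\epsilon D)^{-1/2}\le1/2$. For dense variables take $z=\mathrm i\kappa$, so that the product has modulus at most $e^2$. For sparse variables take $z=(e^{\mathrm i\kappa}-1)/\zeta$, with $\zeta=1-\epsilon+\epsilon e^{\mathrm i\kappa}$. Then $\operatorname{Im}z=\sin\kappa/|\zeta|^2\ge\kappa/2$ and $|1+zw_e|\le1/|\zeta|$. As $|\zeta|^2\ge1-1/D$, the product has modulus at most $2$. Thus $|\Phi|\le(e^2+1+6)/\kappa$.
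\end{proof}

For more than $D$ variables we set $\Phi=0$. For $d\le D$, define
\begin{equation}\label{eq:F}
F_\gamma(v,\sigma,w)=2^{-d}\sum_{U\subset[d]}\big(1+\gamma\sigma\Phi(w_{[d]\setminus U})\big)\prod_{e\in U}\big(1+\gamma(v-\sigma)w_e\big).
\end{equation}

\begin{lemma}\label{lem:quiet}
Let $v,\sigma,w_1,\dots,w_d$ be independent, with $\E v=\E w_e=0$ and $\sigma^2=\E v^2$ almost surely. Suppose $F_\gamma>0$. Then $F_\gamma$ is a density relative to their joint law. Reweighting by it preserves every marginal and leaves $\sigma,w_1,\dots,w_d$ pairwise independent.
\end{lemma}

\begin{proof}
Since $(v-\sigma)^2+2(v-\sigma)\sigma=v^2-\sigma^2$, expanding in $w$ gives
\[
F_\gamma=1+\frac\gamma2\,v\sum_ew_e+\frac{\gamma^2}4(v^2-\sigma^2)\sum_{e<e'}w_ew_{e'}+(\text{multilinear terms of degree at least }3).
\]
Averaging over all $w_e$ gives $1$. So does averaging over $v$ and all but two of the $w_e$.
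\end{proof}

\subsection{The state of a vertex}
The \emph{state} of a vertex consists of a group $g\in[R]$, values $y^0,\dots,y^L$, centers $c^0,\dots,c^L$, auxiliary values $\sigma^1,\dots,\sigma^L$, and overflow flags $o^1,\dots,o^L\in\{0,1\}$. Here $y^L$ is the cluster label. We write $v^k=y^k-c^k$. The \emph{type} is $\tau=(g,(c^k)_k,(o^k)_k)$, and the reduction will know it.

In sweep $k\in[L]$, a vertex of group $g$ reads two numbers from a vertex $j$ of another group:
\begin{equation}\label{eq:read}
(w_j^k,h_j^k)=\begin{cases}(v_j^k,\ c_j^k)&\text{if }g_j<g,\\ (v_j^{k-1},\ c_j^{k-1}+\indc{k=L}c_j^L)&\text{if }g_j>g.\end{cases}
\end{equation}
The number $w_j^k$ is tagged sparse when it is $v^L_j$, and dense otherwise. Given $g$, the number $h^k_j=h^k(\tau_j)$ depends only on the type of $j$.

Let $\pi$ be a distribution on types. The \emph{local experiment} draws $g$ uniformly and $y^L\sim\Bern(\rho)$, and performs the following steps for $k=L,\dots,1$. The group, records, centers and flags are called \emph{public}.
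\begin{enumerate}
\item[(S1)] Draw a \emph{record}: for each type $\tau$ outside group $g$, an independent Poisson count with mean $\pi(\tau)\beta_k(1+\gamma_ky^kh^k(\tau))$.
\item[(S2)] Let $m$ be the conditional mean of $y^k$ given the public variables so far. Use the grid $\{0,\epsilon,1\}$ if $k=L$, and the multiples of $\epsilon|y^k|$ in $[-|y^k|,|y^k|]$ otherwise. Let $c^k$ be an unbiased rounding of $m$ to the adjacent grid points, coupled with $y^k$ so that the conditional mean of $y^k$ becomes $c^k$.
\item[(S3)] Let $\alpha^k$ be the conditional standard deviation of $y^k$ given the public variables, now including $c^k$. Draw $\sigma^k$ uniformly from $\{\pm\alpha^k\}$. Independently, let $o^k=1$ with probability $\PP\{\Poi(2\beta_k(1-1/R))>D\}$. Set $y^{k-1}=(1-o^k)\sigma^k$.
\end{enumerate}
Finally set $c^0=y^0$, so that $v^0=0$.

For $k<L$ the magnitude $|y^k|$ is public. Thus $y^k$ has at most two possible values, and the coupling in (S2) exists and is unique. There are finitely many states, and $\alpha^k$ is a function of the type. The joint law factorizes over the hidden variables, which gives the following property.
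\begin{quote}
(P) Given all public variables, the $y^k$, together with those $\sigma^k$ for which $o^k=1$, are independent. Their laws have rational probabilities and depend only on the type. The mean of $y^k$ is $c^k$, and these $\sigma^k$ have mean zero.
\end{quote}
We call these laws the \emph{priors}.

We have $|\sigma^k|\le\sqrt\epsilon$ for all $k$, and $|y^k|,|c^k|\le\sqrt\epsilon$ for $k<L$. Hence \eqref{eq:small} gives
\begin{equation}\label{eq:half}
|\gamma_ky^kh^k_j|,\quad|\gamma_k(v^k-\sigma^k)w_j^k|,\quad|\gamma_k\sigma^kw_j^k|,\quad|\gamma_k\sigma^k\Phi|\ \le\ \tfrac12 .
\end{equation}

\begin{lemma}\label{lem:fixed}
There is $\pi$ for which the local experiment produces a type of law $\pi$, and $\pi(c^L=1)\le\rho^3$.
\end{lemma}

\begin{proof}
Put $u_k=4^{-k}\epsilon+2\epsilon^3$. Consider the nonempty compact convex set of distributions satisfying $\pi(c^L=1)\le\rho^3$ and $\E_\pi(c^k)^2\le u_k$ for $k<L$. The output law is continuous in $\pi$. By Brouwer's theorem it suffices to show that this set is preserved.

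The bound for $k=0$ is immediate. For $1\le k<L$, let $P_\pm$ be the laws of the record given the two signs of $y^k$. The mean square of the posterior mean of the sign is
\[
\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le2\beta_k\gamma_k^2\epsilon(u_k+u_{k-1}).
\]
The last step uses the Hellinger distance between Poisson vectors and $(\sqrt{1+z}-\sqrt{1-z})^2\le2z^2$. Rounding adds at most $\epsilon^2$. Multiplying by $|y^k|^2\le\epsilon$ and using \eqref{eq:small}, we get $\E(c^k)^2\le\frac15(u_k+u_{k-1})+\epsilon^3\le u_k$.

For $k=L$, let $\Lambda$ be the likelihood ratio of the record for label $1$ against label $0$, and let $\E_0$ be expectation under label $0$. With $h=h^L(\tau)$,
\[
\log\E_0\Lambda^L=\beta_L\sum_\tau\pi(\tau)\big[(1+\gamma_Lh)^L-1-L\gamma_Lh\big]\le\beta_L\gamma_L^2L^2\sum_\tau\pi(\tau)h^2e^{L|\gamma_Lh|}.
\]
Types with $c^L=1$ have $h=1$ and contribute at most $\rho^3e^{L|\gamma_L|}\le\rho^2$ to the last sum. The others have $|h|\le2\sqrt\epsilon$ and contribute at most $2e(\epsilon^2+u_{L-1})\le4e\epsilon^2$. So $\E_0\Lambda^L\le e$ by \eqref{eq:small}. Since $m>\epsilon$ implies $\Lambda>3$,
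\[
\PP\{c^L=1\}\le\PP\{y^L=1,\Lambda>3\}\le\rho\,3^{1-L}\E_0\Lambda^L\le\rho^3.\qedhere
\]
\end{proof}

Fix this $\pi$, and let $\nu$ be the resulting law of the state. Fix integers $n_\varphi=n\nu(\varphi)+O(1)$ that vanish outside the support of $\nu$, sum to $n$, and give exactly $K$ labels equal to one. A list of $n$ states is \emph{balanced} if each state $\varphi$ occurs $n_\varphi$ times. In a balanced list, the sum of $v_j^k$ over any group is $O(1)$.

\subsection{Decomposition of the random graph}
A pair of vertices has \emph{rate} $\mu$ if it carries $\Poi(\mu/n)$ edges, independently of other pairs. We define two laws for a labeled multigraph $G$.
\begin{itemize}
\item Under $\PP_0$, the cluster is a uniform $K$-set, and the rates are $b+2(a-b)\xi_i\xi_j$.
\item Under $\PP_1$, the labels $\xi_i\sim\Bern(\rho)$ and uniform groups $g_i\in[R]$ are independent, and the rates are $b+\Delta\xi_i\xi_j\indc{g_i\ne g_j}$.
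\end{itemize}
Under $\PP_1$, split off from $G$ four independent \emph{pools} of edges directed from $i$, for each $i\in[n]$ and $k\in[L]$. Each pool has rate $2\beta_k$ towards every vertex outside the group of $i$. This is possible because $8\sum_k\beta_k\le0.08b$.

Let $\phi=(\phi_j)_{j\in[n]}$ be any list of states agreeing with $(\xi,g)$. Vertex $i$ \emph{explores} $\phi$ as follows. It reads $w_j^k,h_j^k$ from $\phi$, starts from $y^L=\xi_i$, and generates its own variables afresh. For $k=L,\dots,1$, it thins one pool in each of the following steps.
\begin{enumerate}
\item Select \emph{probe} edges at rate $\beta_k(1+\gamma_ky^kh_j^k)$. Use the types of their endpoints as the record, and draw $c^k$ from its conditional law in (S2) given $y^k$ and the public variables.
\item Select \emph{sample} edges at rate $\beta_k$. Draw $\sigma^k\in\{\pm\alpha^k\}$ with density $1+\gamma_k\sigma^k\Phi$ relative to uniform, where $\Phi$ is evaluated at the numbers $w^k_j$ of their endpoints.
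\item Select \emph{update} edges at rate $\beta_k(1+\gamma_k(v^k-\sigma^k)w_j^k)$. Let $o^k$ indicate that there are more than $D$ sample and update edges in total. Set $y^{k-1}=(1-o^k)\sigma^k$.
\item If $o^k=1$, select \emph{extra} edges at rate $\beta_k(1+\gamma_k\sigma^kw_j^k)$.
\end{enumerate}
It finishes by setting $c^0=y^0$. All steps are valid by \eqref{eq:half}. The sample, update and extra edges form the \emph{star} of $(i,k)$. Edges of $G$ that no vertex selects are \emph{filler}.

Call $\phi$ \emph{consistent} if every vertex $i$ generates the state $\phi_i$. Define the finite measure
\[
\W(E)=\sum_\phi\PP_1\{\phi\text{ agrees with }(\xi,g),\ \phi\text{ is consistent, and }E\text{ occurs}\}.
\]
A \emph{configuration} specifies $\phi$, the probes, the stars and the filler. It records the division of a star into its parts only when $o_i^k=1$. Edges within a star or part are listed in uniformly random order.

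\begin{lemma}\label{lem:filler}
Under $\W$, given the states, probes and stars, the filler is a Poisson multigraph whose rates depend only on the types.
\end{lemma}

\begin{proof}
By Poisson thinning, the filler rate is the rate of $G$ minus the selection rates. Within a group it is $b$. Let $g_j<g_i$. Up to terms depending only on the types, the selection rates for this pair sum to $\Delta$ times
\[
\sum_{k=1}^L\Big[(v_i^k-y_i^{k-1})v_j^k+(v_j^k-y_j^{k-1})v_i^{k-1}\Big]+\sum_{k=1}^L\Big[v_i^kc_j^k+v_j^kc_i^{k-1}\Big]+v_j^Lc_i^L .
\]
The first sum comes from the stars, with or without overflow, and the rest from the probes. Substituting $y=v+c$ and $v^0=0$, the first sum telescopes to
\[
v_i^Lv_j^L-\sum_{k=1}^Lv_j^kc_i^{k-1}-\sum_{k=1}^{L-1}v_i^kc_j^k .
\]
The total is therefore $v_i^Lv_j^L+v_i^Lc_j^L+v_j^Lc_i^L=\xi_i\xi_j-c_i^Lc_j^L$. This cancels the dependence of the rate of $G$ on the labels.
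\end{proof}

The next lemma shows that imposing consistency changes the law of the graph only mildly.

\begin{lemma}\label{lem:second}
There is a constant $C$ such that, for large $n$:
\begin{enumerate}
\item[(i)] $\W(\text{balanced})\ge n^{-C}$;
\item[(ii)] $\W(E)\le n^C\PP_1(E)^{1/2}$ if $E$ depends only on $\xi$, $g$, $G$ and the pools;
\item[(iii)] $\W(E\cap\text{balanced})\le n^C\PP_0(E)^{1/4}$ if $E$ depends only on $(\xi,G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The law of the generated state depends on $\phi$ only through its empirical distribution, and it is Lipschitz in that distribution. At the distribution $\nu$, each $w_j^k$ is centered within its group. Hence $\Phi$ has mean zero given the number of sample edges, and the sample and update edges number $\Poi(2\beta_k(1-1/R))$ independently of the values. The exploration therefore reproduces the local experiment. So for balanced $\phi$, vertex $i$ generates $\phi_i$ with probability $\nu(\phi_i\mid\xi_i,g_i)+O(1/n)$, independently over $i$. Thus $\W(\phi)=e^{O(1)}\prod_i\nu(\phi_i)$, and Stirling's formula gives (i).

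(ii) Condition on $(\xi,g)$. Let $Z$ be the sum over $\phi$ of the probability that $\phi$ is consistent, given the pools. Then $\W(E)=\E_1[Z\mathbf 1_E]$. Let vertex $i$ explore two lists $\phi,\phi'$ with the same pools and independent coins. The joint law of its two outputs depends on the lists only through their joint empirical distribution $\mathcal O$. Call this law $P_i^{\mathcal O}$. Different vertices have independent pools, so
\[
\E_1[Z^2\mid\xi,g]=\sum_{\mathcal O}\ \sum_{(\phi,\phi')\text{ giving }\mathcal O}\ \prod_iP_i^{\mathcal O}(\phi_i,\phi_i')\le\sum_{\mathcal O}1\le n^C .
\]
Now apply Cauchy--Schwarz.

(iii) Fix $\xi$ with $K$ ones. Let $\mathcal B$ be the event that $(\xi,g)$ has the counts of a balanced list, and put $Z'=\E_g[\mathbf 1_{\mathcal B}\,\PP_1(G\mid\xi,g)/\PP_0(G\mid\xi)]$. For two assignments $g,g'$ in $\mathcal B$, let $\varpi$ be their joint empirical distribution on $C^*$, and let $U$ be uniform on $[R]^2$. Under $\PP_0$, the inner product of their likelihood ratios is
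\[
\exp\Big\{\frac{\Delta^2}{(2a-b)n}\sum_{i<j\in C^*}\Big(\indc{g_i=g_j}-\frac1R\Big)\Big(\indc{g'_i=g'_j}-\frac1R\Big)\Big\}\le\exp\Big\{\frac{\rho\Delta^2}bK\|\varpi-U\|_2^2\Big\}.
\]
All entries of $\varpi$ and $U$ are at most $2/R$, so $\mathrm{KL}(\varpi\|U)\ge\frac R4\|\varpi-U\|_2^2$. Moreover $\rho\Delta^2/b\le R/4$ by \eqref{eq:cond}. Each of the polynomially many values of $\varpi$ has probability at most $e^{-K\,\mathrm{KL}(\varpi\|U)}$. Hence $Z'$ has second moment at most $n^C$, and $\PP_1(E\cap\mathcal B)\le n^C\PP_0(E)^{1/2}$. Combining this with (ii) proves (iii).
\end{proof}

The nodes of the reduction are the pairs $(i,k)$ with $0\le k\le L$. Node $(i,0)$ has stage $0$. For $k\ge1$, node $(i,k)$ has stage $(k-1)R+g_i$. Its \emph{inputs} are its parent $(i,k-1)$ and, for each star edge to $j$, the node $(j,k)$ or $(j,k-1)$ that supplies $w^k_j$. Inputs always have smaller stages.

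Declare a node \emph{frozen} if $k=0$, or $o_i^k=1$, or, recursively, it is an input of a frozen node. The \emph{frozen graph} is the multigraph on $[n]$ formed by the stars of frozen nodes. A configuration is \emph{good} if:
\begin{itemize}
\item it is balanced and has at most $bn$ probe and star edges;
\item each component of its frozen graph has at most $C_1\log^2n$ vertices;
\item its frozen graph becomes a forest after deleting at most $C_1\log n$ edges.
\end{itemize}

\begin{lemma}\label{lem:good}
For a sufficiently large constant $C_1$, we have $\W(\text{good})\ge n^{-C}$.
\end{lemma}
The proof is a subcriticality estimate, given in Appendix~\ref{app:frozen}.

\subsection{Proof of the main theorem}
Each node will carry a handle and a known map on $\Z_M$ that sends the uniform distribution to its prior. Its value $y_i^k$ is \emph{defined} as this map applied to the value of the handle. The variables $\sigma_i^k$ with $o_i^k=1$ are treated in the same way. The reduction never needs to evaluate them.

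\paragraph{Step 1: public data.} Run the local experiment independently for each vertex, and keep only the public variables. For each unit in a record, join the vertex by a probe edge to a uniform vertex of the recorded type. Draw the filler with the rates of Lemma~\ref{lem:filler}. Draw the sizes of the parts of each star as independent $\Poi(\beta_k(1-1/R))$ variables, conditioned to agree with the flag. If $o_i^k=0$, there is no extra part, and only the total size is kept.

\paragraph{Step 2: frozen nodes.} In decreasing order of stage, give the star of each frozen node $(i,k)$ independent uniform endpoints outside group $g_i$. This determines all frozen nodes. Collect the hidden variables of the frozen nodes of each vertex into one variable, with the product prior. Introduce the following factors.
\begin{itemize}
\item If $o_i^k=0$, the star has the single factor $F_{\gamma_k}(v_i^k,y_i^{k-1},w)$ from \eqref{eq:F}.
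\item If $o_i^k=1$, the sample has the factor $1+\gamma_k\sigma_i^k\Phi$, omitted if it has more than $D$ edges. Each update edge has the factor $1+\gamma_k(v_i^k-\sigma_i^k)w_j^k$, and each extra edge has the factor $1+\gamma_k\sigma_i^kw_j^k$.
\end{itemize}
Choose a spanning forest of the frozen graph, and discard every factor that uses an edge outside it. The remaining factor graph is a forest. Its factors belong to a fixed finite family, and they preserve marginals by (P) and Lemma~\ref{lem:quiet}. Lemma~\ref{lem:forest} now determines $M$ and supplies the maps. Give all frozen nodes in a tree one shared, uniformly random handle of length $t_0$.

\paragraph{Step 3: other nodes.} Give each remaining node a fixed map for its prior, and process these nodes in increasing order of stage. Node $(i,k)$ makes a request as in Lemma~\ref{lem:csp}(i). The parent is $(i,k-1)$, the number $d$ is the size of its star, and $J$ consists of the nodes that it reads in \eqref{eq:read}. The rule is $F_{\gamma_k}(v_i^k,y_i^{k-1},w)$, composed with the maps. This is a rule by Lemma~\ref{lem:quiet} and \eqref{eq:half}, since $|y_i^{k-1}|=\alpha_i^k$. Only finitely many rules can occur.

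\medskip
The reduction stops if the type counts differ from those of a balanced list, or if the edges violate the conditions for a good configuration. Let $Q$ be given by Lemma~\ref{lem:csp} for these rules, with $\Psi$ the set of centered $\{0,1\}$-valued maps on $\Z_M$.

Each newly drawn handle equals any specified handle with conditional probability $O(1/n)$. So with probability $1-n^{-\omega(1)}$, no handle is drawn more than $\log n$ times. Each handle is then carried by $O(\log^3n)\le N$ nodes, as Lemma~\ref{lem:csp} requires. We may therefore treat Step 3 as exact, at a total variation cost of $n^{-\omega(1)}$.

\begin{lemma}\label{lem:sim}
The reduction produces each good configuration $\Omega$ with probability at least $n^{-C}\W(\Omega)$.
\end{lemma}

\begin{proof}
Both quantities are products, which we compare term by term. There are $O(n)$ nodes and selected edges, so a factor $1+O(1/n)$ for each costs only a constant. The filler terms agree by Lemma~\ref{lem:filler}.

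Consider first $\W(\Omega)$, and put $n'=n(1-1/R)$. By balance, each part of a star has total Poisson mean $\beta_k(1-1/R)+O(1/n)$. Hence, up to $1+O(1/n)$, a star with $d$ edges and its variable $\sigma_i^k$ contribute
\[
(\text{uniform probability of }\sigma_i^k)\times(\text{Poisson probability of the sizes})\times(n')^{-d}\times(\text{factors of the star}).
\]
The factors are those listed in Step 2. In particular, when $o_i^k=0$, summing over the division into sample and update edges gives \eqref{eq:F}. The other terms of $\W(\Omega)$ are the probabilities of $(\xi_i,g_i)$, of the probes, and of the roundings.

Now consider the reduction. Step 2 contributes $(n')^{-d}$ for each frozen star, the priors of the frozen variables, and the retained factors. There are $O(\log n)$ discarded factors, each bounded above by a constant, so their product is at most $n^C$. In Step 3, each node contributes its prior times $(n')^{-d}F_{\gamma_k}$, divided by a normalizing constant. This constant is $1+O(1/n)$. Indeed, $F_{\gamma_k}$ is multilinear in $w$ with constant term one, the tags are determined by the groups, and $w_j^k$ has average $O(1/n)$ over each group.

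Finally, multiply the probability of the public variables in Step 1 by all these priors. By (P), the result is the joint probability of the states and records in the local experiments. It contains the terms for $(\xi_i,g_i)$, the roundings, and the uniform $\sigma_i^k$. The probabilities of the flags, times the conditional probabilities of the sizes, give the Poisson probabilities of the sizes. There are $n\pi(\tau)+O(1)$ vertices of type $\tau$. So a record followed by uniform endpoints has the probability of the corresponding probe in $\W$, up to $1+O(1/n)$ per node and per edge. This accounts for all terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose an efficient algorithm attains overlap at least $10\rho$ with probability $P_n\ge n^{-C}$ for infinitely many $n$. By permuting its input randomly, we may assume that this probability is the same for every cluster.

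Run Steps 1--3 and merge parallel edges. Then independently retain each edge with probability $s_1$ and insert each non-edge with probability $s_0$, where
\[
s_0+(s_1-s_0)(1-e^{-(2a-b)/n})=\frac an,\qquad s_0+(s_1-s_0)(1-e^{-b/n})=\frac bn .
\]
Thus $s_1=\frac12+O(1/n)$ and $s_0=\frac b{2n}+O(n^{-2})$. This channel takes $\PP_0$ exactly to model \eqref{eq:regime}. Apply the algorithm to the result, and let $f(\xi,G)$ be its conditional probability of success.

We use reverse hypercontractivity \cite{MOS}. On a finite product probability space, let $T$ keep each coordinate with probability $\vartheta$ and resample it otherwise. Then $\|TF\|_{u}\ge\|F\|_{u'}$ for $F\ge0$, whenever $u<u'<1$ and $\vartheta\le(1-u')/(1-u)$.

Condition on $\xi$ under $\PP_0$. For either input bit, our channel dominates one quarter of its marginal output law. It is therefore the composition of a Markov kernel with the same output law and the operator $T$ with $\vartheta=3/4$. Taking $u=-1/7$ and $u'=1/7$, and applying Jensen's inequality to the first kernel, we obtain $\E_{\PP_0}f^{-1/7}\le1/P_n$. By Markov's inequality and Lemmas~\ref{lem:second}(iii) and~\ref{lem:good}, a sufficiently large constant $C_2$ satisfies
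\[
\W(\text{good},\ f\le n^{-C_2})\le n^C\big(n^{-C_2/7}/P_n\big)^{1/4}\le\tfrac12\W(\text{good}).
\]
Lemma~\ref{lem:sim} now shows that, with probability at least $n^{-C}$, the configuration is good and the algorithm succeeds. On this event, Lemma~\ref{lem:fixed} gives
\[
\frac1K\sum_{i\in\widehat C}v_i^L\ge10\rho-\epsilon-\frac{\rho^3n+O(1)}K\ge\rho .
\]
So Lemma~\ref{lem:csp}(ii), applied to the nodes $(i,L)$ with $i\in\widehat C$, recovers $x$.

Given $N$, the reduction guesses $n\le N^{t_0}$. It needs finitely many real constants, such as $\pi$, to $O(\log n)$ bits, and it can guess these too. The guesses cost a polynomial factor in the probability of success. This contradicts Hypothesis~\ref{hyp}.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:good}}\label{app:frozen}
By Lemma~\ref{lem:second}(i) and (ii), it suffices to prove the following for every fixed $C'$. With $\PP_1$-probability $1-O(n^{-C'})$, the pools force the conditions on edges in the definition of a good configuration, for a suitable $C_1$.

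Let $d_i$ be the number of pool edges leaving $i$. Given the groups, these are independent Poisson variables with means at most $0.08b$. Call $i$ \emph{heavy} if $d_i>D$. Then $\E[e^{d_i};d_i>D]\le e^{-b}\E e^{2d_i}\le e^{-0.4b}$. Put $\eta=e^{-b/3}$. By Poisson tail bounds and Hoeffding's inequality, with probability $1-n^{-\omega(1)}$ every group has at most $n/2$ vertices and
\[
\max_id_i\le\tfrac14\log n,\qquad\sum_id_i\le bn,\qquad\sum_{i\text{ heavy}}e^{d_i}\le\eta n .
\]
Condition on such groups and degrees. The endpoints of pool edges are then independent, and each equals a given vertex with probability at most $2/n$.

Overflow occurs only at heavy vertices. So the frozen graph lies in the graph $H$ of pool edges leaving vertices within directed distance $S$ of a heavy vertex. Explore $H$ by breadth-first search from all heavy vertices at once. Call an edge a \emph{collision} if it ends at a vertex already seen. The other edges form disjoint trees, one for each heavy $i$. The tree of $i$ has at most $Bd_i$ vertices and emits at most $Bd_i$ edges, where $B=D^{S+2}$.

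Contract the trees to get a multigraph $H'$ on the heavy vertices. Each edge hits the current tree of $j$ with conditional probability at most $2Bd_j/n$. Summing over vertex sets, degree sequences and pairings of half-edges, the probability that $H'$ has a subgraph with $m$ edges and $t$ non-isolated vertices is at most
\begin{equation}\label{eq:count}
(2m-1)!!\Big(\frac{4B^2}n\Big)^m\frac1{t!}\Big(\sum_{i\text{ heavy}}e^{d_i}\Big)^t\le\Big(\frac{8mB^2}n\Big)^m\Big(\frac{e\eta n}t\Big)^t .
\end{equation}
By \eqref{eq:small}, $8eB^2\eta\le1/2$. Thus \eqref{eq:count} is at most $n2^{-m}$ when $t=m+1$, and at most $2^{-m}$ when $t\le m=O(\log n)$.

Take $m_0=\lceil(C'+1)\log_2n\rceil$. With the required probability, $H'$ contains no tree with $m_0$ edges, and no subgraph with $m\in[m_0,2m_0]$ edges and at most $m$ vertices. The first property bounds the components of $H$ by $O(\log^2n)$ vertices, and the cycles of $H'$ by $m_0$ edges. If $H'$ had $m_0$ independent cycles, adding them one at a time would produce a subgraph excluded by the second property. Hence deleting fewer than $m_0$ edges makes $H'$, and therefore $H$, a forest.\qed

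\section{Proof of Theorem~\ref{thm:upper}}
Let a $K$-set have overlap at most $1-\delta$. At least $\delta\binom K2$ of its pairs are not pairs of $C^*$, and the same number of pairs of $C^*$ are missing from it. By the Chernoff bound, its likelihood is at least that of $C^*$ with probability at most $\exp\{-\delta\binom K2(\sqrt p-\sqrt q)^2\}$. A union bound over at most $(en/K)^K$ sets succeeds when $\delta\rho(\sqrt a-\sqrt b)^2>2\log(e/\rho)$. This gives the first claim.

For the second, obtain $A'$ by deleting the edges at vertices of degree above $2\max(a,b)$. With probability tending to one, $\|A'-\E[A\mid\xi]\|\le C\sqrt b$ for an absolute $C$ \cite{LLV}. Let $\widehat Z$ solve \eqref{eq:sdp} for $A'$. Both $\widehat Z$ and $\xi\xi^\top$ have trace $K$ and entry sum $K^2$, so optimality gives
\[
|p-q|\,(K^2-\xi^\top\widehat Z\xi)\le2CK\sqrt b+O(1).
\]
Hence $\sum_{i\in C^*}\widehat Z_{ii}\ge\xi^\top\widehat Z\xi/K\ge K(1-2C/\sqrt\lambda-o(1))$. The $K$ largest diagonal entries have at least this sum. Since $\widehat Z_{ii}\le1$ and the trace is $K$, their indices have overlap at least $1-4C/\sqrt\lambda-o(1)$.\qed

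\begin{thebibliography}{99}\small
\bibitem{AM} P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. \emph{Comput. Complexity}, 2009.
\bibitem{BB} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
\bibitem{BBH} M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem{BH} G. Bresler and A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.
\bibitem{BJ} G. Bresler and T. Jiang. Detection-recovery and detection-refutation gaps via reductions from planted clique. \emph{COLT}, 2023.
\bibitem{ChenXu} Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. \emph{J. Mach. Learn. Res.}, 2016.
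\bibitem{DS} A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. \emph{COLT}, 2016.
\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore, and L. Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E}, 2011.
\bibitem{DHSS} J. Ding, Y. Hua, L. Slot, and D. Steurer. Low degree conjecture implies sharp computational thresholds in stochastic block model. Preprint, 2025.
\bibitem{Feige} U. Feige. Relations between average case complexity and approximation complexity. \emph{STOC}, 2002.
\bibitem{FPV} V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{SIAM J. Comput.}, 2018.
\bibitem{HWXlower} B. Hajek, Y. Wu, and J. Xu. Computational lower bounds for community detection on random graphs. \emph{COLT}, 2015.
\bibitem{HWX} B. Hajek, Y. Wu, and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming. \emph{IEEE Trans. Inform. Theory}, 2016.
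\bibitem{KMOW} P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.
\bibitem{KZ} F. Krzakala and L. Zdeborov\'a. Hiding quiet solutions in random constraint satisfaction problems. \emph{Phys. Rev. Lett.}, 2009.
\bibitem{LLV} C. Le, E. Levina, and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms}, 2017.
\bibitem{Li} Z. Li. Algorithmic contiguity from low-degree heuristic II: Predicting detection-recovery gaps. arXiv:2604.17410.
\bibitem{Mon} A. Montanari. Finding one community in a sparse graph. \emph{J. Stat. Phys.}, 2015.
\bibitem{MOS} E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.}, 2013.
\bibitem{SchW} T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 2022.
\bibitem{SohnW} Y. Sohn and A. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
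\end{thebibliography}
\end{document}
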